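# A Sixth-Root Law for Federated Learning Over the Air

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air aggregation lets all workers in federated learning (FL) transmit at once, but a peak power limit keeps deeply faded workers from being heard. We determine the best convergence rate attainable by any joint design of worker selection, power control, coding and learning. Consider $U$ workers, Rayleigh block fading, a fixed signal-to-noise ratio, and smooth strongly convex losses whose dimension lies between $(\ln U)^{1/3}$ and any fixed power of $\ln U$. For every $\varepsilon\le U^{-3}$, the optimal number of rounds for accuracy $\varepsilon$ is $(\ln U)^{1/6}\ln(1/\varepsilon)$, up to powers of $\ln\ln U$. Thus linear convergence without an error floor is possible, but a rate independent of the number of workers is not. The lower bound allows arbitrary codes, global causal channel knowledge and unlimited feedback. We also determine the latency of computing one exact sum, and show that learning is harder than aggregation.

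## I. Introduction

In FL, a parameter server (PS) trains a model on data held by $U$ workers. When the workers transmit simultaneously, the channel adds their messages, so a round uses the same bandwidth for every $U$. If this aggregation were error-free, gradient descent on a smooth strongly convex loss would reach accuracy $\varepsilon$ in $O(\ln(1/\varepsilon))$ rounds, however many workers took part.

A real uplink has noise, fading and a peak power limit. A deeply faded worker cannot invert its channel, so the PS must leave it out or lower everyone's signal level. Fan, Wang, Huo and Tian [1] quantified this tradeoff for uncoded transmission of local models. They chose the workers and the power scaling by minimizing a loss bound that has an error floor. Their experiments nevertheless come close to error-free aggregation, and they argue that clipping at the peak power does not harm convergence.

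This leaves a basic question: *if communication and learning are jointly optimized without restriction, how close can FL over the air come to error-free FL?* We study it in the channel model of [1]. Our contributions are as follows.

- We prove that every protocol needs $(\ln U)^{1/6}\ln(1/\varepsilon)$ rounds, up to powers of $\ln(D\ln U)$, where $D$ is the model dimension. The bound persists as $\varepsilon\to0$, so long coding delays do not remove it.
- We give a protocol attaining this rate at every fixed signal-to-noise ratio (SNR), when $D\ge(\ln U)^{1/3}$. It needs no bound on the heterogeneity of the workers' gradients.
- We show that an exact sum of vectors with $k$ nats per entry takes $k^{2/3}(\ln U)^{1/2}$ rounds, up to factors of the same kind, for $\ln U\le k\le(\ln U)^{3/2}$. The sixth-root penalty therefore disappears for long sums, although it remains for learning.

Section II reviews related work and Section III gives the model. Section IV states the limits, Section V describes the protocol, and Section VI concludes. Proofs are in the appendices.

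## II. Related Work

Most convergence results for FL over the air concern particular transceivers. Truncated channel inversion was used in [2], [3], and selection and scaling were optimized in [1]. Recent work corrects fading-induced bias [4] and combines precoding with debiased peak reduction [5]. Information-theoretic lower bounds for stochastic convex optimization over Gaussian channels appear in [6], [7]; they concern polynomial convergence rates. Linear convergence over rate-limited digital links is studied in [8].

A second line of work concerns the computation of sums. Nazer and Gastpar [9] introduced computation codes, and fading was treated in [10]. Jeon and Jung [11] showed that opportunistic selection gives a long-term computation rate that does not vanish with $U$. Tang et al. [12] let each node wait several slots for a good channel. Finite-field erasure models are studied in [13], [14]. We know of no earlier lower bound showing that the convergence exponent of peak-limited FL must vanish with $U$.

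Several of our ingredients are borrowed. Repeated rotation and clipping resembles the truncation algorithm of Lyubarskii and Vershynin [15], and retaining the unsent part is error feedback [16]. Modular transmission with side information appears in [7], [9]. Our outer loop uses gradient-corrected losses [17], nested subsampling [18] and backtracking [19]. The converse uses dissociated sets [20] and pointer chasing [21]. The main new steps are the counting bound in Appendix A and the two-phase aggregation scheme that matches it.

## III. System Model

### A. FL Model

Worker $i$ holds a loss $F_i:\mathbb R^D\to\mathbb R$. The PS seeks the minimizer $w^*$ of $F=U^{-1}\sum_iF_i$.

**Assumption 1 (losses).** Each $F_i$ is $1$-strongly convex with a $\kappa$-Lipschitz gradient, and $\|w^*\|\le1$.

### B. Over-the-Air Transmission Model

A round consists of $D$ real channel uses. In round $t$, the PS receives

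$$Y_t=\sum_{i=1}^Uh_{i,t}X_{i,t}+Z_t,\qquad \|X_{i,t}\|_\infty^2\le P. \tag{1}$$

**Assumption 2 (channel).** All gains and noise vectors are independent of one another and of the data. The noise is standard Gaussian, and $\Pr(h_{i,t}\le x)=1-e^{-x^2}$ for $x\ge0$.

In a *protocol*, $X_{i,t}$ may be any measurable function of worker $i$'s data, all gains through round $t$, all earlier outputs, and a shared random seed. The PS answers using all gains, all outputs and the seed. This includes every causal rule for selection, scaling and clipping, as well as unlimited local computation and downlink traffic.

Let $T^*(\varepsilon)$ be the least number of rounds in which a protocol achieves $\|\hat w-w^*\|\le\varepsilon$ with probability at least $2/3$ for all admissible losses. Define $T_\Sigma(k)$ in the same way for finding the exact sum of $U$ vectors in $(\mathbb Z\cap[0,e^k])^D$. Write

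$$m=\ln U,\qquad \Lambda=Dm,\qquad \lambda=\ln\Lambda .$$

**Assumption 3 (regime).** The numbers $P>0$ and $\kappa>1$ are fixed, $U$ is sufficiently large, and $\lambda\le m^{1/20}$.

Positive constants $c,C$ depend only on $P$ and $\kappa$ and may change between lines. We write $\mathrm e(x)=e^{2\pi\sqrt{-1}x}$.

## IV. The Convergence Limit of FL Over the Air

### A. Learning

**Theorem 1.** *Under Assumptions 1–3, for every $0<\varepsilon\le U^{-3}$,*

$$c\,\lambda^{-2}m^{1/6}\ln\frac1\varepsilon\;\le\;T^*(\varepsilon)\;\le\;C\lambda^4m^{1/6}\ln\frac1\varepsilon .$$

*The upper bound additionally assumes $D\ge m^{1/3}$.*

*Proof.* See Appendices C and E. ∎

In particular, when $m^{1/3}\le D\le\exp(m^{o(1)})$, the best error after $T$ rounds behaves as $\exp\big(-T(\ln U)^{-1/6+o(1)}\big)$ for large $T$.

### B. Exact Aggregation

**Theorem 2.** *Under Assumptions 2 and 3, for $m\le k\le m^{3/2}$,*

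$$c\,\lambda^{-2}k^{2/3}m^{1/2}\le T_\Sigma(k)\le C\lambda^2k^{2/3}m^{1/2}.$$

*The upper bound additionally assumes $D\ge m^{1/3}$.*

*Proof.* For the upper bound, apply Proposition 1 below with $M=m$. For the lower bound, apply the next lemma to uniform data with $K=\lfloor e^k\rfloor$. ∎

**Lemma 1.** *Let $K$ be an integer with $U\le K\le\exp(m^{3/2})$, and put*

$$T_0=\big\lfloor c_0\lambda^{-2}(\ln K)^{2/3}m^{1/2}\big\rfloor$$

*for a sufficiently small constant $c_0$. Suppose the workers hold independent, finitely valued data that determine vectors $G_i\in\mathbb Z_K^D$. Suppose also that*

$$\frac1U\sum_i\big|\mathbb E\,\mathrm e(\langle\chi,G_i\rangle/K)\big|^2\le\frac12\quad\text{for all nonzero }\chi\in\mathbb Z_K^D. \tag{2}$$

*Then a protocol with $T_0$ rounds and peak power $2P$ finds $\sum_iG_i\bmod K$ with probability at most $U^{-1/3}$.*

*Proof.* See Appendices A and B. ∎

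*Remark 1 (Learning versus aggregation).* At $k=m^{3/2}$, summation costs only $O(\lambda^2)$ rounds per nat of precision. A learning algorithm cannot always use such long sums. After it gains $O(m)$ nats, the relevant gradients may depend on new local data. It must then solve a sequence of problems with $k=m$, each costing about $m^{7/6}$ rounds.

## V. Joint Design of Communications and Learning

### A. Rotation and Clipping

Consider a group of at most $e^M$ workers holding integer vectors with entries in $[0,e^k]$, where

$$\lambda^2\le M\le m,\qquad M\le k\le M^{3/2},\qquad D\ge m^{1/3}. \tag{3}$$

Set

$$r=\lceil k^{2/3}\rceil,\quad p=\lceil2k/r\rceil,\quad J=\lceil\sqrt{M/r}\rceil,\quad g=\lceil2\sqrt M\rceil,\quad \nu=\lceil\lambda^2\rceil .$$

Each worker writes every entry as $r$ digits in base $2^p$. These digits form its initial *residual* $v_i\in\mathbb R^{rD}$. It maintains a bound $\rho_i\ge\|v_i\|/\sqrt{rD}$, initially $2^p$.

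A *pass of width $q$*, where $\nu\le q\le D/2$, lasts $R=2rq$ rounds. The parties draw a fresh uniformly random orthogonal matrix $O$ and spread the $rD$ coordinates of $Ov_i$ evenly over these rounds. A round receives at most $\lceil D/(2q)\rceil\le D/q$ coordinates, so each coordinate gets $q$ channel uses.

During the pass, a worker delivers part of each coordinate and subtracts that part from its residual. If afterwards $\|v_i\|/\sqrt{rD}\le\rho_i/2$, it halves $\rho_i$. Otherwise it records a *failure* and keeps $\rho_i$.

### B. Worker Selection and Power Scaling

Let $h_0\in(0,1)$ be a small absolute constant. To send $y$ with scaling $b$ means to transmit $by/h_{i,t}$.

**Algorithm 1 (exact aggregation).**

1. **Digital phase.** Run $p+J+\lceil\log_2M\rceil$ passes of width $J\nu$. Split each coordinate's channel uses into $J$ groups of $\nu$, numbered $0,\ldots,J-1$.
   - *At the workers:* A worker with $f<J$ failures is selected when $h_{i,t}\ge h_0$. It clips the coordinate to $[-20\rho_i,20\rho_i]$ and rounds toward zero to a multiple of $\rho_i/8$. It sends the integer multiplier throughout group $f$ with scaling $h_0\sqrt P/160$. A worker with $J$ failures stays silent thereafter.
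   - *At the PS:* Average each group, undo the scaling, and round to an integer. In pass $a=0,1,\ldots$, multiply the result from group $f$ by $2^{p-a+f}/8$.
2. **Analog phase.** Run $4g$ passes of width $\nu$, with scaling $b=Mh_0\sqrt P/20$.
   - *At the workers:* Clip each coordinate to $\pm h_{i,t}\sqrt P/b$ and send it $\nu$ times.
   - *At the PS:* Average and undo the scaling.
3. **Output.** Undo the rotations, add all contributions, round each coordinate, and recombine the digit sums.

**Proposition 1.** *Under (3), Algorithm 1 obeys the peak limit, takes at most $C\lambda^2k^{2/3}M^{1/2}$ rounds, and errs with probability at most $e^{-c\lambda^2}$.*

*Proof.* See Appendix D. ∎

The $J$ groups let a worker that has fallen behind continue at its own scale. Apart from factors of $\lambda$, the digital phase costs $k\sqrt{M/r}$ rounds and the analog phase costs $r\sqrt M$. Balancing them gives $r=k^{2/3}$.

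### C. The Learning Loop

The PS uses Algorithm 1 to obtain an accurate global gradient. It then selects a random subgroup, which recursively minimizes its own average loss after a linear correction. In this way, $O(1)$ aggregations over all workers yield $m$ nats of accuracy. Appendix E gives the details and shows how to recover from decoding errors.

*Remark 2 (Role of fading).* With unit gains, sending binary digits with $\nu$-fold repetition computes a sum in $O(\lambda^2k)$ rounds. Appendix E then gives Theorem 1's upper bound with $1/6$ replaced by any fixed positive number. The sixth root is therefore due to fading.

## VI. Conclusion

Under peak power and Rayleigh block fading, the optimal slowdown of FL over the air is $(\ln U)^{1/6}$, up to powers of $\ln(D\ln U)$. The error floor of uncoded transmission can be removed, but no joint design has a linear rate that is uniform in $U$ at fixed dimension.

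The result is asymptotic, and we have not optimized its constants or its dependence on $P$ and $\kappa$. For $D<(\ln U)^{1/3}$ we prove only the lower bound. When $\ln D$ is a fixed power of $\ln U$, our bounds do not determine the exponent.

## Appendix A: A Counting Lemma

Notation introduced in an appendix is local to it, except that Appendix B uses the setting below. Let $[y]\in[-1/2,1/2)$ represent $y$ modulo one, and put

$$B=\Lambda^3,\qquad \tau=e^{-\sqrt m},\qquad \delta=B^{-4}.$$

By Assumption 3, $B=(1/\tau)^{o(1)}$ and $1/\tau=U^{o(1)}$. A *signed sum* has coefficients in $\{0,1,-1\}$.

Let $m\le T\le c_1m^{3/2}/\lambda^2$, where $c_1$ is small. On a finite probability space $(\Omega,\mathbb P)$, let $x_s:\Omega\to\mathbb R^D$ and $h_s:\Omega\to[0,\infty)$ satisfy $\|x_s\|_1\le B\min(1,h_s)$ for $1\le s\le T$.

Consider an abelian group whose elements we call *tests*. A test $\xi$ has vectors $\theta_s(\xi)\in\mathbb R^D$ and a function $\phi_0(\xi):\Omega\to\mathbb R/\mathbb Z$, all additive in $\xi$. Set $\phi_s=\phi_{s-1}-\langle\theta_s,x_s\rangle$.

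**Lemma 2.** *Let $\mathcal B$ be a finite nonempty set of tests, and let $\mathcal D=\mathcal B-\mathcal B$. Assume the following.*

- **(P1)** *Every test in $\mathcal D$ has $\|\theta_s\|_\infty\le B$. Every subset of $\mathcal D$ contains at most $B$ tests of which all its members are signed sums.*
- **(P2)** *Every test in $\mathcal D$ has $\mathbb P(|[\phi_T]|>U^{-1/4})\le U^{-1/3}$. Every nonzero one has $\mathbb E\cos2\pi\phi_0\le1/2$.*
- **(P3)** *Let $0\le s<s'\le T$, $\eta\in\{\tau,B^{-7}\}$ and $\gamma\in[\tau,1]$. If $f$ is a combination of at most $B$ functions $[\phi_s(\xi)]$, $\xi\in\mathcal D$, with coefficients in $[-1,1]$, then*

$$\mathbb P(|f|>2\gamma)\le(2/\eta^2)^{s'-s}\Big(\mathbb P\big(|f|>\gamma;\ h_{s+1},\ldots,h_{s'}\le\eta\big)+U^{-1/3}\Big).$$

*Then $\ln|\mathcal B|\le CD\lambda^3T^{3/2}m^{-3/4}$.*

*Proof.* Put

$$n=\lfloor\sqrt m/15\rfloor,\qquad L=\lceil T^{1/2}m^{1/4}\rceil,\qquad \ell=\big\lceil L\ln(2B^{14})/\sqrt m\big\rceil .$$

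Then $\sqrt m\le L\le T$, $\ell L\le CT\lambda$, and $\ell\le n/2$ if $c_1$ is small. Divide the rounds into at most $2T/L$ consecutive *windows* of length at most $L$.

We construct sets $\Omega_0\supset\cdots\supset\Omega_n$ with

$$\mathbb P(\Omega\setminus\Omega_j)\le p_j:=U^{-1/4}\tau^{-3j}\le U^{-1/20}.$$

They define symmetric subadditive functions

$$\|\xi\|_{t,j}=\max\big\{|[\phi_s(\xi)(\omega)]|:\ t\le s\le T,\ \omega\in\Omega_j\big\}.$$

Apply (P2) to the at most $B$ tests that span $\mathcal D$ in (P1), and delete their exceptional sets. This gives $\Omega_0$, on which every test in $\mathcal D$ has $|[\phi_T]|\le BU^{-1/4}\le\tau^2$.

**Step 1: Linear coordinates.** Suppose $\Omega_j$ is given. Let $\Theta_{s,j}$ consist of those $\theta\in[-B,B]^D$ for which $|[\langle\theta,x_s\rangle]|\le2B^{-2}$ on $\Omega_j$. These sets increase with $j$.

Call a set of vectors *free* if every nontrivial signed sum has sup norm greater than $B^{-2}$. A free subset of $[-B,B]^D$ of size $a$ has separated subset sums, so $2^a\le(2aB^3+1)^D$. Hence $a\le CD\lambda$. Choose a maximal free subset of $\Theta_{s,j}$ extending the one chosen at level $j-1$.

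Let $e_{s,j}(\omega)$ list the entries of $x_s(\omega)$, followed by $[\langle\theta,x_s(\omega)\rangle]$ for the chosen vectors $\theta$. Its length $d_{s,j}$ is nondecreasing in $j$ and at most $d=CD\lambda$. We have $5Td\le B$ and

$$\|e_{s,j}\|_1\le B^3\min(1,h_s). \tag{4}$$

By maximality, each $\theta\in\Theta_{s,j}$ is a signed sum of chosen vectors plus a vector of sup norm at most $B^{-2}$. Thus there is $z$ with $\|z\|_\infty\le1$ such that $[\langle\theta,x_s\rangle]=\langle z,e_{s,j}\rangle$ on $\Omega_j$. Indeed, the two sides agree modulo one and both have modulus below $1/2$.

Fix $t$, and let $\mathcal S_{t,j}=\{\xi\in\mathcal D:\|\xi\|_{t,j}\le B^{-2}\}$. For $\xi\in\mathcal S_{t,j}$ and $s>t$, we have $\theta_s(\xi)\in\Theta_{s,j}$. Choose coefficients $z(\xi)=(z_s(\xi))_{s>t}$ as above, so that

$$[\phi_{s-1}(\xi)]-[\phi_s(\xi)]=\langle z_s(\xi),e_{s,j}\rangle\quad\text{on }\Omega_j.$$

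Let $\mathcal K_{t,j}$ be the convex hull of the vectors $\pm z(\xi)$. Define $R_s(z)=\sum_{s'>s}\langle z_{s'},e_{s',j}\rangle$. By Carathéodory's theorem and telescoping, for each $z\in\mathcal K_{t,j}$ and $s\ge t$ there is a function $f_s$ of the form in (P3) with

$$|f_s-R_s(z)|\le\tau^2\quad\text{on }\Omega_j. \tag{5}$$

**Step 2: The next levels.** We arrange two implications. First, for all $t<s$ and $z\in\mathcal K_{t,j}$,

$$\sup_{\Omega_j}|R_s(z)|\le B\tau\quad\Longrightarrow\quad\sup_{\Omega_{j+1}}|\langle z_s,e_{s,j}\rangle|\le B^4\tau. \tag{6}$$

Second, for every window $(t,t']$ and $\xi\in\mathcal D$,

$$\|\xi\|_{t',j}\le2\delta\quad\Longrightarrow\quad\|\xi\|_{t,j+\ell}\le6B\delta. \tag{7}$$

Suppose $z$ satisfies the premise of (6). By (4) and (5), $|f_{s-1}|\le2B^3\tau$ on $\Omega_j\cap\{h_s\le\tau\}$. Property (P3) gives $|f_{s-1}|\le4B^3\tau$ outside a set of measure at most $4\tau^{-2}p_j$. On the rest of $\Omega_j$,

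$$|\langle z_s,e_{s,j}\rangle|=|R_{s-1}(z)-R_s(z)|\le5B^3\tau .$$

The blocks $z_s$ of all such $z$ form a compact set. Choose from it a maximum-volume basis of its span. By Cramer's rule, every member has coefficients in $[-1,1]$ in this basis. Deleting the exceptional sets of these at most $d$ basis vectors gives (6). Over all $t$ and $s$, the deleted measure is at most $4T^2d\tau^{-2}p_j$.

Next suppose $\xi$ satisfies the premise of (7), and let $t\le s<t'$. On the part of $\Omega_j$ where $h_{s+1},\ldots,h_{t'}\le B^{-7}$, we have $|[\phi_s]|\le2\delta+LB^{-5}\le3\delta$. By (P3) and the choice of $\ell$,

$$\mathbb P(|[\phi_s]|>6\delta)\le2\tau^{-\ell}p_j .$$

By (P1), at most $B$ such tests span all the others by signed sums. Deleting their exceptional sets at level $j+\ell$ gives (7). Over all windows, this costs at most $2BT\tau^{-\ell}p_j$.

The total measure missing from $\Omega_{j+1}$ is therefore at most

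$$p_j+4T^2d\tau^{-2}p_j+2BT\tau^{2\ell}p_{j+1}\le p_{j+1}.$$

This completes the construction.

**Step 3: Small balls contain few separated tests.** We claim that there are numbers $\rho_0,\ldots,\rho_{n-1}\ge0$ with

$$\sum_{j<n}\rho_j\le CTD\lambda^3 \tag{8}$$

and the following property. For every $t$, a subset of $\mathcal S_{t,j}$ whose pairwise $\|\cdot\|_{t,j}$-distances exceed $\delta$ has at most $e^{\rho_j}$ members.

On $\mathbb R^{d_{s,j}}$, define the norm

$$|z_s|=\max\Big\{\sup_{\Omega_j}|\langle z_s,e_{s,j}\rangle|,\ \tau\|z_s\|_\infty\Big\}.$$

Define the smaller norm $|z_s|'$ by replacing $\Omega_j$ with $\Omega_{j+1}$. Let $A_{s,j}\subset A'_{s,j}$ be their balls of radius $\tau$, and put $v_{s,j}=\ln(\operatorname{vol}A'_{s,j}/\operatorname{vol}A_{s,j})$.

With $a=d_{s,j+1}-d_{s,j}$, convexity and (4) give

$$A_{s,j+1}\supset\tfrac12\big(A'_{s,j}\times[-\tau B^{-3},\tau B^{-3}]^a\big).$$

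Consequently

$$v_{s,j}\le\ln\operatorname{vol}A_{s,j+1}-\ln\operatorname{vol}A_{s,j}+d\ln2+a\ln(B^3/\tau).$$

Every $A_{s,j}$ has volume between $(\tau B^{-3})^d$ and $2^d$, and the increments $a$ sum to at most $d$. Hence

$$\sum_{j<n}v_{s,j}\le Cd\sqrt m. \tag{9}$$

Partition each $\mathbb R^{d_{s,j}}$ into the nearest-point cells of a maximal $\tau/2$-separated set for $|\cdot|$. Each cell has diameter at most $\tau$. Suppose $z,\tilde z\in\mathcal K_{t,j}$ lie in the same cell in every block after $s$. Applying (6) to $(z-\tilde z)/2$ gives $|z_s-\tilde z_s|'\le2B^4\tau$.

Once the later cells are fixed, consider the possible cell centers in block $s$. Their disjoint open $|\cdot|$-balls of radius $\tau/4$ lie in one $|\cdot|'$-ball of radius $3B^4\tau$. There are thus at most $(12B^4)^de^{v_{s,j}}$ of them. Counting backward from $s=T$ shows that $\mathcal K_{t,j}$ meets at most $e^{V_j}$ product cells, where

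$$V_j=\sum_{s=1}^Tv_{s,j}+CTd\lambda.$$

Use the norm $\max_s|z_s|$. Greedily select vectors $z(\xi)$, each at distance greater than $B^{-6}$ from the span of its predecessors. Suppose this stops after $r\le Td$ choices. Their combinations with coefficients in $(\tau B^6\mathbb Z)\cap[0,1/B]$ belong to $\mathcal K_{t,j}$. Looking at the last differing coefficient shows that these combinations are more than $\tau$ apart. Thus $(\tau B^7)^{-r}\le e^{V_j}$, which gives $r\le2V_j/\sqrt m$.

All vectors $z(\xi)$ have norm at most one and lie within $B^{-6}$ of the selected span. They therefore split into at most $(CB^6)^r$ classes of diameter at most $4B^{-6}$. Two tests in one class have $\|\cdot\|_{t,j}$-distance at most $4TB^{-6}+2\tau^2\le\delta$. The claim follows with $\rho_j=C\lambda V_j/\sqrt m$, and (9) gives (8).

**Step 4: Entropy across a window.** Let $\xi$ be uniform on $\mathcal B$. For each $(t,j)$, choose a maximal subset of $\mathcal B$ with pairwise $\|\cdot\|_{t,j}$-distances greater than $\delta$. Let $Q_{t,j}$ be a member nearest to $\xi$. Its level sets have diameter at most $2\delta$.

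On any subset of $\mathcal B$ of diameter at most $6B\delta$, the map $Q_{t,j}$ takes at most $e^{\rho_j}$ values. To see this, subtract one such value from the others and apply Step 3, using $6B\delta+2\delta\le B^{-2}$.

Fix a window $(t,t']$. Let $W$ be $(\theta_s(\xi))_{t<s\le t'}$ rounded down to the grid of spacing $B^{-6}$. Then $H(W)\le CLD\lambda$. Tests with the same $W$ and $Q_{t',j}$ have $\|\cdot\|_{t,j}$-distance at most $3\delta$. This fact and (7) give, for $\ell\le j<n$,

$$H(Q_{t,j}\mid Q_{t',j},W)\le\rho_j,\qquad H(Q_{t,j},Q_{t',j}\mid Q_{t',j-\ell})\le2\rho_j.$$

It follows that

$$\begin{aligned}H(Q_{t,j})-H(Q_{t',j})&\le\rho_j+H(W\mid Q_{t',j})-H(W\mid Q_{t,j},Q_{t',j})\\&\le3\rho_j+H(W\mid Q_{t',j})-H(W\mid Q_{t',j-\ell}).\end{aligned}$$

The sum over $j$ is at most $3\sum_j\rho_j+\ell H(W)\le CTD\lambda^3$.

Each $Q_{T,j}$ is constant. Each $Q_{0,j}$ is injective, since otherwise a nonzero test in $\mathcal D$ would have $\mathbb E\cos2\pi\phi_0=1-o(1)$, contrary to (P2). Summing over windows yields

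$$(n-\ell)\ln|\mathcal B|\le C(T/L)\,TD\lambda^3.$$

Substituting $n$ and $L$ proves the lemma. ∎

## Appendix B: Proof of Lemma 1

Fix the seed, and put $T=T_0$ and $N=TD\le\Lambda^{3/2}$. This $T$ lies in the range of Lemma 2.

For gains $h$ and outputs $y\in\mathbb R^N$, let $x_i(g)$ list the vectors $h_{i,s}X_{i,s}$ that worker $i$ contributes when its data are $g$. For fixed $y$, block $s$ depends only on gains through round $s$. Given $h$, the outputs and $S=\sum_iG_i\bmod K$ have joint density

$$p(y,a)=\mathbb E\Big[\varphi\Big(y-\sum_ix_i(g_i)\Big)\mathbf 1\{S=a\}\Big],$$

where $\varphi$ is the standard Gaussian density. In particular, $p(y)=\sum_ap(y,a)\le1$.

Let $\Omega$ consist of triples $(i,g,g')$, where $i$ is uniform and $g,g'$ are independent copies of its data. Tests are pairs $(\chi,\theta)\in\mathbb Z_K^D\times(U^{-2}\mathbb Z)^N$. Set

$$h_s=h_{i,s},\qquad x_s=x_{i,s}(g)-x_{i,s}(g'),\qquad \phi_0=\langle\chi,G_i(g)-G_i(g')\rangle/K.$$

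**Regular transcripts.** Call $(y,h)$ *regular* if all gains are at most $m$, $\|y\|_\infty\le U^2$, and (P3) holds for all tests with $\|\theta\|_\infty\le2\Lambda^2$. There are at most $e^B$ such tests. Regularity gives $\|x_s\|_1\le B\min(1,h_s)$.

Fix $y$, and let $E\subset\Omega$ be determined by the gains through round $s$. The events $\{h_{i,s+1},\ldots,h_{i,s'}\le\eta\}$ are independent across workers and independent of $E$. Each has probability at least $(\eta^2/2)^{s'-s}$. Hoeffding's inequality gives

$$\mathbb P(E;\ h_{s+1},\ldots,h_{s'}\le\eta)\ge(\eta^2/2)^{s'-s}\,\mathbb P(E)-U^{-1/3},$$

except with probability $\exp(-2U^{1/3})$ over the gains.

In (P3), round the coefficients of $f$ and the threshold $3\gamma/2$ to multiples of $1/U$. The resulting threshold event contains $\{|f|>2\gamma\}$ and is contained in $\{|f|>\gamma\}$. There are at most $e^{CB^2}$ choices in all. Hence, for fixed $y$, (P3) fails with probability at most $\exp(-U^{1/3})$.

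Now integrate over the output cube, whose volume is at most $e^{3Nm}$, using $p(y)\le1$. Adding the Rayleigh and Gaussian tails shows that the actual transcript is regular with probability at least $1-1/U$.

**Fourier expansion.** Fix a regular transcript. Call a test *resonant* if $\|\theta\|_\infty\le\Lambda^2$ and $\mathbb E([\phi_T]^2)\le U^{-9/10}$. Let $\mathcal B$ contain one resonant test for each $\chi$ that has one.

Markov's inequality and (2) give (P2). For (P1), take a maximal subset with distinct subset sums; it spans the given set by signed sums. Its size $a$ satisfies $2^a\le K^D(4a\Lambda^2U^2+1)^N$, so $a\le B$. Lemma 2 therefore gives $|\mathcal B|\le K^{D/2}$ when $c_0$ is small.

Let $\hat p(y,\chi)=\sum_ap(y,a)\,\mathrm e(\langle\chi,a\rangle/K)$. Always $|\hat p(y,\chi)|\le p(y)$. Expand $\varphi$ as a Fourier integral and use the independence of the workers. The squared modulus of worker $i$'s factor is $\mathbb E(\cos2\pi\phi_T\mid i)$. Since $\cos2\pi u\le1-8[u]^2$,

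$$|\hat p(y,\chi)|\le\int_{\mathbb R^N}\exp\Big(-2\pi^2\|\theta\|^2-4U\,\mathbb E\big([\phi_T(\chi,\theta)]^2\big)\Big)\,d\theta .$$

Rounding $\theta$ toward zero to the grid changes the phase by at most $TBU^{-2}$. If $\chi$ has no resonant test, the second term in the exponent is therefore at most $-U^{1/10}$ throughout $\|\theta\|_\infty\le\Lambda^2$. Including the Gaussian tail gives $|\hat p(y,\chi)|\le2e^{-\Lambda^4}$.

Fourier inversion now yields

$$\max_ap(y,a)\le K^{-D/2}p(y)+2e^{-\Lambda^4}.$$

The success probability is at most $K^{-D/2}+2e^{3Nm-\Lambda^4}+1/U\le U^{-1/3}$. ∎

## Appendix C: Proof of the Lower Bound in Theorem 1

**A pointer game.** Take $K=U$ in Lemma 1. Consider a tree of depth $n$ in which the children of each node are indexed by $\mathbb Z_U^D$. Worker $i$ holds a table with an independent uniform entry $G_i(v)$ at every internal node $v$. The *true path* starts at the root and moves from $v$ to child $S(v)=\sum_iG_i(v)\bmod U$.

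We show that finding the true leaf with probability $2/3$ requires $T\ge cnT_0$. Lemma 1 at the root gives $T>T_0$. Divide the protocol into $n_0=\lceil T/T_0\rceil$ stages of $T_0$ rounds, padding if necessary.

Write the noise as a sum of $U$ independent Gaussian vectors with coordinate variance $1/U$. Let $\tilde x_i$ be worker $i$'s received contribution plus its share of the noise, so that $Y=\sum_i\tilde x_i$.

An observer knows the seed and walks down the true path. It learns the gains and all $\tilde x_i$ from completed stages, as well as the entries at nodes it has left. The likelihood of these observations factors over workers. Given the observer's knowledge, the tables are therefore independent, with laws $\mu_i$.

At the current node $v$, let $I_i$ be the relative entropy, with respect to the uniform law, of worker $i$'s entries at and below $v$. Put $I=U^{-1}\sum_iI_i$. Initially $I=0$. Call $v$ *exposed* if the corresponding average relative entropy of the single entries $G_i(v)$ exceeds $1/10$. Below, expectations are conditional on the observer's knowledge, and a prime denotes the value after a move.

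*At an exposed node*, the observer reads all $G_i(v)$ and descends without running the protocol. The chain rule and data processing give

$$\mathbb EI'\le I-1/10. \tag{10}$$

*At an unexposed node*, it runs one stage, reads all $G_i(v)$, and descends. We claim that

$$\mathbb EI'\le I+3. \tag{11}$$

Fix $i$, and let $O=(h,Y,\tilde x_i,G_i(v))$ refer to this stage. The new posterior of table $i$ depends only on $O$. Put $\beta=\max_a\Pr(S(v)=a\mid O)$.

By Pinsker's inequality, the left side of (2) is at most $1/5$. Treat table $i$ and its noise share as part of the seed, subtract its signal, and replace it by a silent worker holding zero. Condition (2) still holds. Rescaling the remaining noise to unit variance raises the power to at most $2P$. Lemma 1 gives $\mathbb E\beta\le U^{-1/3}$.

Let $A$ denote worker $i$'s entries strictly below $v$, and let $u$ be their uniform law. The relative entropies of the child subtrees sum to at most that of $A$. Therefore

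$$\mathbb EI_i'\le\mathbb E\Big[\beta\ln\frac{\Pr(A\mid O)}{u(A)}\Big].$$

Put $N=T_0D$, and let $\varphi_s$ be the centered Gaussian density on $\mathbb R^N$ with coordinate variance $s$. Let $x_i(g)$ be worker $i$'s contribution with table $g$, given $Y$ and $h$, and define

$$\psi=\sum_g\mu_i(g\mid G_i(v))\,\varphi_{1/U}\big(\tilde x_i-x_i(g)\big).$$

This is the conditional density of $\tilde x_i$ given $h$, $G_i(v)$, and the other workers' tables and noises. Bayes' rule and $\varphi_{1/U}\le(U/2\pi)^{N/2}$ give

$$\ln\frac{\Pr(A\mid O)}{u(A)}\le\ln\frac{\mu_i(A\mid G_i(v))}{u(A)}+\ln\frac{\varphi_1(\tilde x_i)}{\psi}+\frac{Nm+\|\tilde x_i\|^2}{2}.$$

We bound the contribution of each term, using $0\le\beta\le1$.

- The first has mean at most $I_i$. Its negative part has mean at most one, because the reciprocal ratio has mean at most one. It contributes at most $I_i+1$.
- The second contributes at most one, because $\mathbb E[\varphi_1(\tilde x_i)/\psi]\le1$.
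- By Cauchy–Schwarz, the third contributes at most $CNm\,U^{-1/6}\le1$.

This proves (11).

Stop at a leaf, or at an unexposed node when no stage remains. Since $I\ge0$, (10) and (11) bound the expected number of exposed moves by $30n_0$. The observer thus reaches a leaf with probability at most $31n_0/n$.

If it stops earlier, it knows the protocol's answer. By Lemma 1 applied to silent workers, that answer has the correct next pointer with conditional probability at most $U^{-1/3}$. Hence $2/3\le31n_0/n+U^{-1/3}$, which gives $T\ge cnT_0$.

**Embedding the game in smooth losses.** Let $\zeta$ be a smooth radial function equal to one for $\|x\|\le1/2$ and zero for $\|x\|\ge1$. Choose it with gradient and Hessian bounded independently of $D$. Represent table entries in $\{0,\ldots,U-1\}^D$, and put $\sigma=c/(U\sqrt D)$ with $c$ small.

Define nested closed balls, each labeled by a tree node. The first is the unit ball, labeled by the root. A ball with center $z$, radius $R$ and label $v$ has one child ball for each $a\in\{0,\ldots,U(U-1)\}^D$. That ball has center $z+\sigma Ra/U$ and radius $\sigma R/(3U)$, and its label is child $a\bmod U$ of $v$. The child balls are disjoint and lie within $R/2$ of $z$.

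Summing over balls of depth less than $n$, set

$$F_i(w)=\frac{1+\kappa}{2}\bigg(\frac{\|w\|^2}{2}-\sum_{(z,R,v)}\zeta\Big(\frac{w-z}{R}\Big)\,\sigma R\,\langle G_i(v),w-z\rangle\bigg).$$

Each summand has Hessian norm at most $C\sigma U\sqrt D\le(\kappa-1)/(\kappa+1)$. These Hessians are supported on disjoint annuli. Thus every $\nabla^2F_i$ has its spectrum in $[1,\kappa]$.

Follow the child balls indexed by the integer sums $\sum_iG_i(v)$, and let $z^*$ be the final center. Near $z^*$, the ancestors' cutoffs equal one and all other summands vanish. Averaged over workers, the gradients of the summands add up to $z^*$. Hence $w^*=z^*$, and Assumption 1 holds.

The final radius is at least $U^{-3n}$. With $n=\lfloor\ln(1/\varepsilon)/(3m)\rfloor\ge1$, an $\varepsilon$-accurate answer identifies the final ball and hence the true leaf. Therefore

$$T^*(\varepsilon)\ge cnT_0\ge c\lambda^{-2}m^{1/6}\ln(1/\varepsilon).\qquad∎$$

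## Appendix D: Proof of Proposition 1

We have $\sqrt M\le r\le2M$ and $J\le3\sqrt{M/r}\le3m^{1/6}$. Thus $J\nu\le D/2$, so both widths are allowed. The stated clipping levels and scalings enforce the peak limit.

The digital phase has $O(k^{1/3})$ passes, each of length $2rJ\nu=O(\nu k^{1/3}M^{1/2})$. The analog phase has $8gr\nu$ rounds. This gives the stated round count.

**One pass.** Consider a worker with bound $\rho$. In the analog phase, assume $\rho\le1/M$. No rotated coordinate grows in modulus. When the gain is at least $h_0$, a coordinate $y$ is reduced in modulus to at most $(|y|-20\rho)_++\rho/8$.

The probability that more than $R/200$ gains fall below $h_0$ is at most $2^Rh_0^{R/100}\le e^{-R}$, for small $h_0$. Otherwise, at most a fraction $1/100$ of the coordinates are missed. Fix such gains. Let $\mathcal C$ be the box with factor $\{0\}$ on missed coordinates and $[-20\rho,20\rho]$ on the others.

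The vector $Ov_i$ is uniform on a sphere. Its coordinates have second moment at most $\rho^2$ and fourth moment at most $3\rho^4$. Hence

$$\mathbb E\operatorname{dist}(Ov_i,\mathcal C)^2\le\Big(\frac1{100}+\frac3{400}\Big)\rho^2rD\le\frac{\rho^2rD}{49}.$$

A $1$-Lipschitz function on the unit sphere of $\mathbb R^n$ exceeds its mean by $t$ with probability at most $2e^{-cnt^2}$ [22, Ch. 5]. Take $t=1/5$, and note that $1/7+1/5+1/8<1/2$ and $rD\ge R$. Conditional on the past, a pass therefore fails with probability at most $e^{-cR}$.

There are at most $\Lambda^2$ passes, and $R\ge\lambda^2$. Thus the probability that a given worker has $f$ failures in one phase is at most

$$(\Lambda^2e^{-cR})^f\le e^{-2M}\qquad\text{whenever }Rf\ge\nu M. \tag{12}$$

**Digital phase.** Apply (12) with $f=J$. Except with probability $e^{-M}$, every worker has fewer than $J$ failures and ends with $\rho_i\le1/M$. Workers sharing a group use the same quantization step. Each of the $\Lambda^{O(1)}$ integer sums is decoded incorrectly with probability at most $2e^{-c\nu}$.

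**Analog phase.** Apply (12) with $f=g$. Except with probability $e^{-M}$, every worker has $\rho_i\le4^{-g}/M$ after $3g$ passes.

A worker can deliver any coordinate of modulus at most $h_{i,t}/M$ in full. A later pass therefore clears its entire residual if all its gains in that pass exceed $\sqrt{rD}\,4^{-g}$. This condition fails with probability at most

$$R\,rD\,16^{-g}\le4\Lambda^2\,16^{-g}\le e^{-g}.$$

After the last $g$ passes, all residuals are zero except with probability $e^{M-g^2}\le e^{-M}$.

The PS then holds the digit sums plus Gaussian noise with coordinate variance $4g/(b^2\nu)\le C/\nu$. Rounding and a union bound give total error probability at most $e^{-c\lambda^2}$. ∎

## Appendix E: Proof of the Upper Bound in Theorem 1

Assume for now that every call to Algorithm 1 is correct.

**Gradient queries.** Let $\lambda^2\le M\le m$, and let $F$ be the average loss of a group of at most $e^M$ workers. Suppose $\|\nabla F(w)\|\le\Gamma$ is known.

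Each worker rounds $\nabla F_i(w)/\Delta$ to integers, where $\Delta=\Gamma e^{-2M}/\sqrt D$, and reduces the result modulo $\lfloor e^{5M}\rfloor$. The unreduced sum has entries of modulus at most $e^{4M}$, so its residue determines it. Proposition 1 with $k=5M$ thus gives $\nabla F(w)$ within $\Gamma e^{-2M}$ in $C\lambda^2M^{7/6}$ rounds.

**Recursion.** Let $\mathsf T(M)$ be the worst-case expected number of rounds that the following procedure uses to divide a known bound $\|w-w^*\|\le R$ by $e^M$ for such a group. Put $a=8^{-6}$.

If $aM<\lambda^2$, use gradient descent with step $1/\kappa$ and $\Gamma=\kappa R$. Each step multiplies the distance bound by at most $1-1/(2\kappa)$. Thus $O(M)=O(\lambda^2)$ steps suffice, and $\mathsf T(M)\le C\lambda^4M^{7/6}$.

Otherwise put $M'=aM$ and make the following attempt.

1. Obtain an estimate $\hat g$ of $\nabla F(w)$, using $\Gamma=\kappa R$.
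2. Sample $\lfloor e^{M'}\rfloor$ workers without replacement, or take all of them if there are fewer. Give them the losses $\tilde F_i(z)=F_i(z)-\langle\nabla F_i(w)-\hat g,z\rangle$.
3. The minimizer $\tilde w$ of their average $\tilde F$ satisfies $\|\tilde w-w\|\le\|\hat g\|\le2\kappa R$. Recursively find $w'$ within $2\kappa Re^{-M'}$ of $\tilde w$.
4. Since $\|w'-w^*\|\le4\kappa R$, estimate $\nabla F(w')$ using $\Gamma=4\kappa^2R$. Accept $w'$ if the estimate has norm at most $Re^{-M'/3}/2$.

By strong convexity, acceptance implies $\|w'-w^*\|\le Re^{-M'/3}$.

The vectors $\nabla F_i(w^*)-\nabla F_i(w)$ have norm at most $\kappa R$ and average $-\nabla F(w)$. By Chebyshev's inequality, with probability at least $3/4$,

$$\|\tilde w-w^*\|\le\|\nabla\tilde F(w^*)\|\le3\kappa Re^{-M'/2}.$$

The attempt is then accepted. Since $3/a$ acceptances suffice,

$$\mathsf T(M)\le\frac4a\Big(\mathsf T(aM)+C\lambda^2M^{7/6}\Big).$$

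As $4a^{1/6}=1/2$, induction gives $\mathsf T(M)\le C\lambda^4M^{7/6}$.

Take $M=m$ and stop after $10^4$ times this bound. At most $\Lambda^2$ aggregation calls occur, so we can now include their errors. We obtain an *improvement routine* of $C\lambda^4m^{7/6}$ rounds. It divides a correct distance bound by $U$, except with probability $2\cdot10^{-4}$.

**A validity test.** For a point $w$ and radius $R$, put $\Delta=R/(4\sqrt D)$. Let $s_i$ be $\nabla F_i(w)/\Delta$ rounded to integers, and let $S=\sum_is_i$. Call $(w,R)$ *valid* if $\|\Delta S/U\|\le R/2$. Validity implies $\|w-w^*\|\le R$, and it follows from $\|w-w^*\|\le R/(4\kappa)$.

To test validity, aggregate $S$ modulo $U^3$ and take the centered representative $\hat S$. If the pair is valid, then $\hat S=S$. Next draw a shared uniform $u\in[0,1]^D$ and aggregate the integers $\lfloor U^2(\langle u,s_i\rangle\bmod1)\rfloor$. This gives $\langle u,S\rangle$ modulo one within $1/U$.

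Accept if $\hat S$ meets the norm condition and $\langle u,\hat S\rangle$ agrees with this value within $1/U$ modulo one. If $\hat S\ne S$, agreement has probability at most $2/U$. The test thus errs with probability $o(1)$ and takes $C\lambda^2m^{7/6}$ rounds, whatever $R$ is.

**Backtracking.** Keep a stack of points, assigning radius $U^{-j/2}$ to position $j$. Position zero holds $w_0=0$ and is accepted without testing. At each step, test the top point. Remove it if it is rejected. Otherwise run the improvement routine from it and push the result.

Call a step *faulty* if the test errs or an improvement from a valid point fails. This has conditional probability at most $10^{-3}$. The height of the stack minus twice its number of invalid points increases by one in every other step. It decreases by at most one in a faulty step.

Run $n=10\lceil\ln(1/\varepsilon)/m\rceil$ steps. With probability at least $49/50$, at most $n/20$ are faulty. The height is then at least $9n/10$, and at most $n/20$ points are invalid. Output the point at a uniformly random position in $(n/2,9n/10]$. It is valid with probability at least $7/8$, in which case its error is at most $U^{-n/4}\le\varepsilon$.

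The success probability exceeds $2/3$, and the total number of rounds is at most $C\lambda^4m^{1/6}\ln(1/\varepsilon)$. ∎
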